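# Unchosen Actions in Offline Neural Contextual Bandits: Pessimism, Effective Dimension and Exact Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A contextual bandit log can store every action that was on offer, or only the one that was taken. NeuraLCB and other lower-confidence-bound methods read only the latter. We determine what this costs. Suppose that $n$ records contain the chosen action and its reward, $s$ further records contain the full context, and the optimal policy is covered with coefficient $\kappa\ge2$. For a fixed number of actions and every bounded kernel whose effective dimension exceeds an absolute constant, the minimax sub-optimality is of order $\sqrt{\kappa\tilde d/n}$. Here the effective dimension $\tilde d$ is evaluated at sample size $n/(\kappa(s+1))$, and the improvement stops once $s+1$ reaches $\tilde d$. For the neural tangent kernel on the sphere in $\mathbb R^d$, every learner that ignores the unchosen actions needs order $\kappa\epsilon^{-2d}$ rewards to reach accuracy $\epsilon$. With $O(\epsilon^{-2})$ full contexts, $O(\kappa\epsilon^{-4})$ rewards suffice. For linear rewards, we also find the sharp dependence on the number of actions.

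## 1 Introduction

We study offline policy learning (OPL) in the contextual bandit model of Nguyen-Tang et al. (2022), where a context is a list of $K$ feature vectors. Their dataset contains the whole list in every round, and their effective dimension is computed from all $nK$ vectors. Yet their algorithm, NeuraLCB, updates its network and confidence matrix using only the chosen vector. The other vectors carry no reward, so dropping them looks harmless. *What are the unchosen actions worth, and how many full contexts should a log keep?*

An answer has to deal with two difficulties.

**Pessimism.** A lower confidence bound (LCB) guards each action against its own worst-case reward function. This can be wasteful, since one function need not be the worst case for many actions at once. Pessimism over whole policies avoids the waste, but existing versions use the context distribution (Li et al., 2022) or all $n$ contexts (Nguyen-Tang & Arora, 2024). We need a method that benefits from any number of contexts.

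**Information.** A lower bound that fixes the context distribution cannot detect the value of observing contexts. We must tie that distribution to the reward and control what each kind of record reveals. For a general kernel, there are also no ready-made localized functions from which to build hard instances.

We make three contributions.

- First, we give an algorithm that tries its current policy on each stored context and then lowers the predicted reward of the action it picked.
- Second, we prove a lower bound that matches it for every kernel and every number of full contexts. The two bounds differ by at most an absolute constant times $\sqrt{\log(eK)}$. For the neural tangent kernel (NTK), ignoring the unchosen actions causes a curse of dimensionality that no bonus or training method can repair.
- Third, for linear rewards we determine the minimax rate jointly in the dimension, the coverage, the number of actions and both sample sizes.

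**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_A^2=\langle v,Av\rangle$. For a positive trace-class operator $S$, let $\mathrm{ed}(S)=\mathrm{tr}[S(I+S)^{-1}]$. Constants hidden by $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

## 2 Background

### 2.1 Stochastic Contextual Bandits

Fix a set $\mathcal U\subseteq\mathbb R^d$. In each round, independently, a context $x=(x_1,\dots,x_K)\in\mathcal U^K$ is drawn from an unknown distribution $\rho$. An unknown behaviour policy draws $a\sim\mu(\cdot|x)$ and receives $r=h(x_a)+\xi$. The noise $\xi$ is centered and 1-subgaussian given $(x,a)$.

A **full record** of the round is $(x,a,r)$. A **thin record** is $(u,r)$, where $u=x_a$. The learner receives $n$ thin records and $s\le n$ full records, all from different rounds. It returns a policy $\hat\pi$, which sees the full context when deployed and is judged by

$$\mathrm{SubOpt}(\hat\pi)=\mathbb E_{x\sim\rho}\Big[\max_a h(x_a)-\mathbb E_{a\sim\hat\pi(\cdot|x)}h(x_a)\Big].$$

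The case $s=0$ contains NeuraLCB and the one-step versions of PEVI (Jin et al., 2021) and VIPeR (Nguyen-Tang & Arora, 2023).

### 2.2 Overparameterized Neural Networks

In the NTK regime (Jacot et al., 2018), a wide network behaves like a linear model in its gradient features. We allow any known measurable feature map $\phi:\mathcal U\to\mathcal H$ into a separable Hilbert space, with $\|\phi(u)\|\le1$ and $\phi\not\equiv0$. The main example is the depth-$L$ ReLU NTK of Nguyen-Tang et al. (2022, Definition 4.1) on $\mathcal U=\mathbb S^{d-1}$, scaled so that $\|\phi(u)\|=1$.

## 3 Algorithm

> **Algorithm 1: RehearsaLCB**
>
> **Input:** thin records $(u_t,r_t)_{t\le n}$, contexts $x^1,\dots,x^s$, parameters $\lambda\ge1$ and $\eta,\tau>0$.
>
> 1. Set $\Lambda=\lambda I+\sum_t\phi(u_t)\phi(u_t)^T$ and $\theta_1=\hat\theta=\Lambda^{-1}\sum_t r_t\phi(u_t)$.
> 2. For $i=1,\dots,s+1$:
>    - Define $\hat\pi_i(x)=\arg\max_a\{\langle\theta_i,\phi(x_a)\rangle-\eta\|\phi(x_a)\|^2_{\Lambda^{-1}}\}$.
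>    - If $i\le s$, let $g_i=\phi(x^i_a)$ with $a=\hat\pi_i(x^i)$, and set $\theta_{i+1}=\hat\theta+(\theta_i-\hat\theta-\eta\Lambda^{-1}g_i)/(1+\eta\tau)$.
>
> **Output:** $\hat\pi=\hat\pi_i$ for a uniformly random $i\in[s+1]$.

The first policy is an LCB rule with a quadratic penalty. Each update makes the estimate more pessimistic in a direction that the policy actually uses. If the policy repeatedly exploits a poorly covered direction, these updates accumulate and remove its appeal. The algorithm needs only kernel evaluations and runs in time polynomial in $n$ and $K$.

## 4 Generalization Analysis

**Definition 4.1.** For a distribution $D$ on $\mathcal U$, let $\Sigma_D=\mathbb E_D[\phi\phi^T]$. The *effective dimension at sample size* $T>0$ is

$$\tilde d(T)=\sup_D\mathrm{ed}(T\Sigma_D).$$

For the empirical distribution of $T$ points with Gram matrix $H$, we have $\mathrm{ed}(T\Sigma_D)=\mathrm{ed}(H)$. This is within a logarithmic factor of $\log\det(I+H)$, the quantity behind the effective dimension used for NeuraLCB. The function $\tilde d$ is continuous and nondecreasing, and $\tilde d(T)\le T$.

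**Assumption 4.1.** $h=\langle\theta,\phi\rangle$ with $\|\theta\|\le1$.

**Assumption 4.2.** Some optimal policy $\pi^*$ satisfies $\pi^*(a|x)\le\kappa\mu(a|x)$ for all $a$ and $\rho$-almost every $x$.

Let $\mathcal R(n,s)$ be the minimax expected sub-optimality under these assumptions, for given $\phi,K,\kappa$. Put $N=n/\kappa$ and define, with $j$ ranging over real numbers,

$$\varepsilon(N,s)=\min_{1\le j\le s+1}\sqrt{\frac{\max\{j,\tilde d(N/j)\}}{N}}.$$

Let $d_*$ be the unique positive solution of $\tilde d(N/d_*)=d_*$. When $d_*\ge1$, monotonicity gives

$$\varepsilon(N,s)^2=\frac1N\,\tilde d\left(\frac{N}{\min\{s+1,d_*\}}\right).\tag{1}$$

**Theorem 4.1.** *There are absolute constants $c,C_0>0$ such that the following holds for every feature map, $K\ge2$, $\kappa\ge1$ and $0\le s\le n$.*

*(a) Let $\ell=\log(eK)$ and $\varepsilon=\varepsilon(N/\ell,s)$, and let $j$ attain the minimum defining $\varepsilon$. With $\lambda=\ell j$, $\eta=\ell/\varepsilon$ and $\tau=1/(N\varepsilon)$, Algorithm 1 satisfies*

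$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le7\,\varepsilon(N/\ell,s)\le7\sqrt\ell\,\varepsilon(N,s).$$

*(b) Suppose that $d_*\ge C_0$, and that either $\kappa\ge2$ or $s+1\le d_*/C_0$. Then*

$$\mathcal R(n,s)\ge c\,\varepsilon(N,s).$$

The proof is in Section A. We comment on the result for fixed $K$.

*First*, it requires no assumption on eigenvalue decay or eigenfunctions.

*Second*, the rate is $\sqrt{\tilde d(N)/N}$ at $s=0$ and $\sqrt{d_*/N}$ at $s\ge d_*$. The unchosen actions are thus worth a factor of order $\sqrt{\tilde d(N)/d_*}$. Since $d_*\le\sqrt N$, a vanishing fraction of the contexts captures their whole value.

*Third*, the algorithm ignores the choices and rewards in the full records, while the lower bound lets the learner use them. Unlabeled contexts are therefore as good as full records.

*Fourth*, for small $s$ the lower bound holds even at $\kappa=1$, when an optimal policy produced the log.

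**Corollary 4.1.** *Fix $d\ge3$, $L\ge2$ and $K\ge2$. For the depth-$L$ NTK on $\mathbb S^{d-1}$, $\kappa\ge2$ and $n/\kappa$ sufficiently large,*

$$\mathcal R(n,s)\asymp\max\left\{\left(\frac{\kappa}{n(s+1)^{d-1}}\right)^{\frac1{2d}},\ \left(\frac\kappa n\right)^{\frac d{4d-2}}\right\},$$

*with constants depending only on $d,L,K$. For every feature map and $N\ge\ell$,*

$$\mathcal R(n,s)\le7\max\{(s+1)^{-1/2},(\kappa\ell/n)^{1/4}\}.$$

For the NTK, accuracy $\epsilon$ therefore takes

$$n\asymp\kappa\max\{\epsilon^{-2d}(s+1)^{-(d-1)},\ \epsilon^{-4+2/d}\}$$

rewards. The next result shows that the factor $\sqrt{\log K}$ is real in general, and that full contexts can remove it.

**Theorem 4.2.** *Let $\mathcal U$ be the unit ball of $\mathbb R^d$ and $\phi(u)=u$. If $\kappa\ge2$, $d\ge2C_0$ and $n\ge16\kappa d^2$, then for all $K\ge2$ and $s\le n$,*

$$\mathcal R(n,s)\asymp\sqrt{\frac{\kappa d}{n}\left(1+\min\Big\{\log K,\frac d{s+1}\Big\}\right)}.$$

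With exponentially many actions, the best rate from thin records is $d\sqrt{\kappa/n}$. Order $d$ full contexts are necessary and sufficient to improve it to $\sqrt{\kappa d/n}$.

Table 1 compares these results with earlier ones.

**Table 1.** Bounds specialized to contextual bandits with single-policy coverage. In the first two rows, $\tilde d$ is computed from the entire sample.

| Work | Rewards | Full contexts used | Sub-optimality |
|---|---|---|---|
| Nguyen-Tang et al. (2022), as stated† | Neural | None | $\tilde O(\kappa\sqrt{\tilde d/n})$ |
| Nguyen-Tang & Arora (2023) | NTK | None | $\tilde O(\kappa\tilde d/\sqrt n)$ |
| Li et al. (2022) | Linear | $\rho$ known | $\tilde O(\sqrt{\kappa d/n})$ |
| Nguyen-Tang & Arora (2024) | Entropy $\epsilon^{-p}$ | All $n$ | $O(\sqrt\kappa\,(K/n)^{1/(2p+2)})$ |
| **This work** | Every kernel | Any $s$ | $\Theta(\varepsilon(n/\kappa,s))$ for fixed $K$ |

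† This bound is stated without a norm condition on $h$. We do not rely on it: step (d) in the proof of their Lemma A.1 needs the width $\beta\|\nabla f\|_{\Lambda^{-1}}$, whereas their algorithm uses $m^{-1/2}$ times that amount, with $m$ the network width.

## 5 Related Work

**OPL with function approximation.** Pessimism over whole policies was developed by Xie et al. (2021) and Zanette et al. (2021). Closest to our question, Li et al. (2022) observe that it gives a better upper bound than pointwise pessimism, while the latter works for all test distributions at once. They take $\rho$ as known. Nguyen-Tang & Arora (2024) use the empirical context distribution and leave matching lower bounds for nonparametric classes open. We know of no earlier rate that accounts for the number of full contexts.

**Unlabeled data.** Goldwasser et al. (2020) show that unlabeled test points are necessary for selective classification under arbitrary covariate shift. Kalai & Kanade (2021) give abstention algorithms that also cover regression. Our lower bound borrows from this line the idea of concentrating test mass on a few ordinary-looking points. Here the reward must also respect a norm constraint, so noisy observations elsewhere reveal information about those points.

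**Techniques.** Lowering the value of the learner's own actions appears in inverse optimization (Bärmann et al., 2017) and conservative Q-learning (Kumar et al., 2020). Lemma A.1 uses the standard analysis of proximal online gradient descent (Duchi & Singer, 2009) and, like NeuraLCB, an online-to-batch conversion. Lemma A.2 is an operator form of a trace bound of Mourtada & Rosasco (2022). Lemma A.3 builds on the equivalence theorem of Kiefer & Wolfowitz (1960), whose kernel version appears in Camilleri et al. (2021).

## 6 Conclusion

Keeping $s$ full contexts divides the sample size inside the effective dimension by $s+1$, until $s+1$ meets that dimension. For wide ReLU networks, this separates a rate of $n^{-1/(2d)}$ from one faster than $n^{-1/4}$. Our lower bounds apply to all learners, including trained networks, and remain valid when adaptive behaviour policies are allowed. Our upper bounds concern the kernel model and a stationary behaviour policy, and their tuning uses $\kappa$ and $\tilde d$.

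## References

- A. Bärmann, S. Pokutta, O. Schneider. Emulating the expert: Inverse optimization through online learning. ICML, 2017.
- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- A. Bietti, J. Mairal. On the inductive bias of neural tangent kernels. NeurIPS, 2019.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
- J. Duchi, Y. Singer. Efficient online and batch learning using forward backward splitting. JMLR, 2009.
- S. Goldwasser, A. Kalai, Y. Kalai, O. Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. NeurIPS, 2020.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
- Y. Jin, Z. Yang, Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
- A. Kalai, V. Kanade. Towards optimally abstaining from prediction with OOD test examples. NeurIPS, 2021.
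- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. Canadian J. Math., 1960.
- A. Kumar, A. Zhou, G. Tucker, S. Levine. Conservative Q-learning for offline reinforcement learning. NeurIPS, 2020.
- G. Li, C. Ma, N. Srebro. Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. NeurIPS, 2022.
- J. Mourtada, L. Rosasco. An elementary analysis of ridge regression with random design. C. R. Mathématique, 2022.
- T. Nguyen-Tang, R. Arora. VIPeR: Provably efficient algorithm for offline RL with neural function approximation. ICLR, 2023.
- T. Nguyen-Tang, R. Arora. On the statistical complexity of offline decision-making. ICML, 2024.
- T. Nguyen-Tang, S. Gupta, A. T. Nguyen, S. Venkatesh. Offline neural contextual bandits: Pessimism, optimization and generalization. ICLR, 2022. arXiv:2111.13807.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
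- A. Zanette, M. Wainwright, E. Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. NeurIPS, 2021.

## A Proof of Theorem 4.1

We use three lemmas, proved in Section B. Let $\bar\phi$ and $\Sigma_*$ be the mean and second moment of $\phi(x_a)$ under $x\sim\rho$, $a\sim\pi^*(\cdot|x)$.

**Lemma A.1.** *Condition on the thin records. For any $\theta^\circ\in\mathcal H$, with $e=\theta^\circ-\theta$,*

$$\begin{aligned}\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le{}&\Big(\frac1{2\eta(s+1)}+\tau\Big)\|\theta^\circ-\hat\theta\|_\Lambda^2+\frac{\|\bar\phi\|^2_{\Lambda^{-1}}}{\tau}+\eta\,\mathrm{tr}(\Sigma_*\Lambda^{-1})\\&-\langle e,\bar\phi\rangle+\mathbb E_x\max_a\Big\{\langle e,\phi(x_a)\rangle-\frac\eta2\|\phi(x_a)\|^2_{\Lambda^{-1}}\Big\}.\end{aligned}$$

Coverage controls the second and third terms.

**Lemma A.2.** *We have $\mathbb E\|\bar\phi\|^2_{\Lambda^{-1}}\le2/N$ and $\mathbb E\,\mathrm{tr}(\Sigma_*\Lambda^{-1})\le2\tilde d(N/\lambda)/N$.*

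For the lower bound, we show that every kernel contains bump functions as narrow as its effective dimension allows.

**Lemma A.3.** *If $\tilde d(T)\ge8$, there are a number $q\in[\tilde d(T)/8,\tilde d(T)]$, a point $o\in\mathcal U$, a finitely supported distribution $D$, and vectors $v_0$ and $(v_z)_{z\in\mathrm{supp}D}$ of squared norm at most $T/q$, with the following properties. For each $z\in\mathrm{supp}D$, the function $b_z=\langle v_z,\phi\rangle$ satisfies*

$$b_z(z)=1,\qquad b_z(o)=0,\qquad\mathbb E_{z'\sim D}\,b_z(z')^2\le1/q,$$

*and $\langle v_0,\phi(z)-\phi(o)\rangle\in[1/2,1]$.*

### A.1 Proof of Part (a)

Let $\zeta=\Lambda^{-1}\sum_t\xi_t\phi(u_t)$, so that $\hat\theta=\theta+\zeta-\lambda\Lambda^{-1}\theta$. Apply Lemma A.1 with $\theta^\circ=\theta+\zeta$. Then $e=\zeta$ and $\|\theta^\circ-\hat\theta\|_\Lambda^2\le\lambda$.

Given the logged actions, $\zeta$ is centered and $\mathbb E\exp\langle\zeta,v\rangle\le\exp(\|v\|^2_{\Lambda^{-1}}/2)$ for every $v$. Take $v=\eta\phi(x_a)$ and bound the maximum by a log-sum-exp. Jensen's inequality shows that the last term of Lemma A.1 has expectation at most $(\log K)/\eta$. With Lemma A.2,

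$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\frac\lambda{2\eta(s+1)}+\tau\lambda+\frac2{\tau N}+\frac{2\eta\,\tilde d(N/\lambda)}N+\frac{\log K}\eta.$$

Our parameters satisfy $\lambda\le\ell(s+1)$, $\lambda\le N\varepsilon^2$ and $\tilde d(N/\lambda)\le N\varepsilon^2/\ell$. The five terms are therefore at most $\varepsilon/2$, $\varepsilon$, $2\varepsilon$, $2\varepsilon$ and $\varepsilon$. Finally, $\varepsilon(N/\ell,s)\le\sqrt\ell\,\varepsilon(N,s)$ because $\tilde d$ is nondecreasing. ∎

### A.2 Proof of Part (b)

Assume first that $\kappa\ge2$. We use standard Gaussian noise and two actions. For larger $K$, append copies of the second action that are never logged.

Let $\delta$ be a small absolute constant with $1/\delta$ an integer, and put $C_0=16/\delta^2$. Apply Lemma A.3 with $T=N/j$, where $j=\min\{s+1,d_*\}$. This is possible because $\tilde d(T)\ge d_*\ge C_0$. Set

$$M=\min\{(s+1)/\delta,\lfloor\delta q\rfloor\},\qquad\alpha=\delta\sqrt{q/N}.$$

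We have $\lfloor\delta q\rfloor\ge\delta q/2$. We also have $M\le j/\delta$: this is immediate if $j=s+1$, and otherwise $q\le\tilde d(T)=j$. By (1), it suffices to prove a lower bound of order $\alpha$.

**The prior.** Draw independent pairs $V_i=(z_i,\sigma_i)$, $i\in[M]$, where $z_i\sim D$ and $\sigma_i$ is an independent uniform sign. Let

$$\theta_f=\alpha\sum_i\sigma_iv_{z_i},\qquad f=\langle\theta_f,\phi\rangle.$$

Then $f(o)=0$. For a fresh $z\sim D$, independence of the signs gives

$$\mathbb E\|\theta_f\|^2\le\frac{\alpha^2MT}q\le\delta,\qquad\mathbb Ef(z)^2\le\frac{\alpha^2M}q\le\delta\alpha^2,\qquad\mathbb E(f(z_i)-\alpha\sigma_i)^2\le\delta\alpha^2.\tag{2}$$

The event $\mathcal E=\{\|\theta_f\|\le1/2\}$ has probability at least $1-4\delta$. Since $\|\alpha v_0\|\le\delta$, both reward functions used below satisfy Assumption 4.1 on $\mathcal E$. It thus suffices to bound $\mathbb E[\mathrm{SubOpt}(\hat\pi)1_{\mathcal E}]$ from below for an arbitrary learner.

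We use one standard fact. If $W_1,\dots,W_k$ are independent, $k\le M$, and $Y$ is any observation, then $\sum_iI(W_i;Y)\le I(W;Y)$. Pinsker's and Jensen's inequalities therefore give

$$\frac1M\sum_{i\le k}\mathbb E\,\mathrm{TV}\big(\mathrm{law}(W_i|Y),\mathrm{law}(W_i)\big)\le\sqrt{\frac{I(W;Y)}{2M}}.\tag{3}$$

**Case 1: $M=(s+1)/\delta$.** Take $h=f+\frac\alpha4\langle v_0,\phi\rangle$. On the support of $D$,

$$h(z)-h(o)-f(z)\in[\alpha/8,\alpha/4].$$

Call $u$ *good* if $h(u)-h(o)\ge\alpha/16$, and *bad* if $h(u)-h(o)\le-\alpha/2$. By (2), a fresh $z\sim D$ fails to be good with probability at most $256\delta$. The probability that $\sigma_i=-1$ but $z_i$ is not bad is at most $16\delta$.

Generate each round by tossing a fair coin.

- On heads, draw $z\sim D$ and present $(z,o)$. Log the first action with probability $1/\kappa$ and the second otherwise.
- On tails, draw $i$ uniformly from $[M]$. Present $(z_i,o)$ if $z_i$ is bad, and $(o,o)$ otherwise. Log the second action.

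This defines $\rho$, and $\mu$ is the conditional law of the action given the context. A context whose first action is strictly better can arise only on heads, so there $\mu(1|x)=1/\kappa$. In every context, $\mu(2|x)\ge1-1/\kappa\ge1/\kappa$. Hence Assumption 4.2 holds.

Let $p(u)$ be the probability, given the log, that $\hat\pi$ picks the first action in $(u,o)$. Counting only rejected good actions and accepted bad actions,

$$\mathbb E[\mathrm{SubOpt}(\hat\pi)1_{\mathcal E}]\ge\frac\alpha{32}(1-\mathbb Ep(z))+\frac\alpha{4M}\sum_i\mathbb E[1\{\sigma_i=-1\}p(z_i)]-O(\delta\alpha).\tag{4}$$

We now show that the learner cannot tell most $z_i$ from fresh points. Let $G$ consist of the coins, fresh points and action indices of all rounds, together with $i$ and $V_i$ for each full record generated on tails. At most $s\le\delta M$ pairs are revealed in this way. Given $G$, the other pairs are independent with their prior law.

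The log is determined by $G$, the reward vector $r$, and a string $\beta$ of at most $s$ bits saying which revealed points are bad. There are at most $2n$ logged actions. Each is a fresh point with probability $1/(2\kappa)$ and is $o$ otherwise. Comparing the law of the rewards with their law when $f=0$ gives

$$I(V;r|G)\le\frac12\sum_t\mathbb Ef(u_t)^2\le\frac N2\cdot\frac{\alpha^2M}q=\frac{\delta^2M}2.$$

Hence $I(V;r,\beta|G)\le2\delta M$. Apply (3) conditionally on $G$, bounding total variation by 1 for the revealed pairs. Since $p$ is determined by $(G,r,\beta)$,

$$\frac1M\sum_i\mathbb E[1\{\sigma_i=-1\}p(z_i)]\ge\frac12\mathbb Ep(z)-\delta-\sqrt\delta.$$

So (4) is at least $\alpha/32-O(\sqrt\delta\,\alpha)$, which is at least $\alpha/64$ for small $\delta$.

**Case 2: $M=\lfloor\delta q\rfloor$.** Take $h=f$. Present $(z_i,o)$ with $i$ uniform, and log the first action with probability $1/\kappa$. Both actions are covered.

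Let $G$ consist of $z_1,\dots,z_M$ and the indices and actions of all rounds. The signs are independent of $G$, and the log is determined by $(G,r)$. As above,

$$I(\sigma;r|G)\le N\,\mathbb Ef(z_1)^2\le2N\alpha^2\le4\delta M.$$

Identify the first action with $+1$ and the second with $-1$. By (3), for uniform $i$, the learner's choice at $(z_i,o)$ disagrees with $\sigma_i$ with probability at least $1/2-\sqrt{2\delta}$. By (2), outside an event of probability $4\delta$, a disagreement costs at least $\alpha/2$. Thus

$$\mathbb E[\mathrm{SubOpt}(\hat\pi)1_{\mathcal E}]\ge\alpha/4-O(\sqrt\delta\,\alpha)\ge\alpha/64.$$

**The range $\kappa<2$.** It suffices to treat $\kappa=1$. Indeed, replacing $N$ by $n$ does not decrease $d_*$, and it decreases $\varepsilon$ by a factor of at most $\sqrt2$. The condition $s+1\le d_*/C_0$ gives $(s+1)/\delta\le\delta q/2$, so we are in Case 1.

Modify that construction by presenting $(z,z)$ on heads whenever $z$ is not good. The behaviour policy is now itself optimal. Each full record still contributes one bit to $\beta$, and (4) is unchanged. The same argument applies. ∎

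## B Proof of Lemmas in Section A

### B.1 Proof of Lemma A.1

For the analysis, draw one more context $x^{s+1}$ and perform the corresponding update. Let $\phi_i^*$ be the feature of an action drawn from $\pi^*(\cdot|x^i)$. Put $w_i=\theta_i-\hat\theta$ and $w=\theta^\circ-\hat\theta$.

By the definition of $\hat\pi_i$,

$$\langle\theta_i,\phi_i^*-g_i\rangle\le\eta\|\phi_i^*\|^2_{\Lambda^{-1}}-\eta\|g_i\|^2_{\Lambda^{-1}}.$$

Since $\theta=\theta_i+(w-w_i)-e$, it follows that

$$\begin{aligned}\langle\theta,\phi_i^*-g_i\rangle\le{}&\eta\|\phi_i^*\|^2_{\Lambda^{-1}}+\langle w-w_i-e,\phi_i^*\rangle+\Big[\langle e,g_i\rangle-\frac\eta2\|g_i\|^2_{\Lambda^{-1}}\Big]\\&+\Big[\langle w_i-w,g_i\rangle-\frac\eta2\|g_i\|^2_{\Lambda^{-1}}\Big].\end{aligned}\tag{5}$$

The context $x^i$ is independent of $\theta_i$. So the left side has expectation $\mathbb E\,\mathrm{SubOpt}(\hat\pi_i)$, and

$$\mathbb E\langle w-w_i,\phi_i^*\rangle=\mathbb E\langle w-w_i,\bar\phi\rangle\le\frac\tau2\big(\|w\|_\Lambda^2+\mathbb E\|w_i\|_\Lambda^2\big)+\frac{\|\bar\phi\|^2_{\Lambda^{-1}}}\tau.$$

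The first bracket in (5) is at most its maximum over the actions in $x^i$. For the second, note that $w_{i+1}$ minimizes

$$F(v)=\frac1{2\eta}\|v-w_i+\eta\Lambda^{-1}g_i\|_\Lambda^2+\frac\tau2\|v\|_\Lambda^2.$$

Strong convexity gives $F(w)\ge\frac\tau2\|w_{i+1}\|_\Lambda^2+\frac1{2\eta}\|w-w_{i+1}\|_\Lambda^2$. Expanding $F(w)$ shows that the second bracket is at most

$$\frac{\|w-w_i\|_\Lambda^2-\|w-w_{i+1}\|_\Lambda^2}{2\eta}+\frac\tau2\big(\|w\|_\Lambda^2-\|w_{i+1}\|_\Lambda^2\big).$$

Average over $i\in[s+1]$. The terms involving the iterates telescope, and $w_1=0$. ∎

### B.2 Proof of Lemma A.2

Assumption 4.2 gives $\mathbb E[\phi(u_t)\phi(u_t)^T]\succeq\Sigma_*/\kappa$. For fixed $A\succeq I$, the Sherman–Morrison formula and $\|\phi\|\le1$ yield

$$\mathbb E\big(A+\phi(u_t)\phi(u_t)^T\big)^{-1}\preceq A^{-1}-\frac1{2\kappa}A^{-1}\Sigma_*A^{-1}\preceq\Big(A+\frac{\Sigma_*}{2\kappa}\Big)^{-1}.$$

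The last step uses $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. Applying this to the independent records one at a time gives

$$\mathbb E\Lambda^{-1}\preceq(\lambda I+N\Sigma_*/2)^{-1}.$$

The first claim follows from $\Sigma_*\succeq\bar\phi\bar\phi^T$. The second follows by taking the trace against $\Sigma_*$. ∎

### B.3 Proof of Lemma A.3

The function $\mathrm{ed}$ is monotone, subadditive and continuous in trace norm. By eigenvalue interlacing, compressing an operator to a hyperplane decreases $\mathrm{ed}$ by an amount in $[0,1]$.

Empirical second moments converge in trace norm, so some finitely supported $D_0$ has $\mathrm{ed}(T\Sigma_{D_0})\ge\frac34\tilde d(T)$. Choose $o,o'$ in its support to maximize $\Delta=\|\phi(o')-\phi(o)\|$. Here $\Delta>0$, since $\Sigma_{D_0}$ has rank greater than one. Put

$$v_0=\frac{\phi(o')-\phi(o)}{\Delta^2},\qquad Z=\{z\in\mathrm{supp}D_0:\langle v_0,\phi(z)-\phi(o)\rangle\ge1/2\}.$$

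The inner product is at most 1 by Cauchy–Schwarz. The set $Z$ and its counterpart with $o,o'$ exchanged cover the support. By subadditivity, after exchanging them if necessary, the part of $T\Sigma_{D_0}$ contributed by $Z$ has $\mathrm{ed}$ at least $\frac38\tilde d(T)$.

Let $\psi(u)$ be the projection of $\phi(u)$ onto $\phi(o)^\perp$, and let $S_0=T\sum_{z\in Z}D_0(z)\psi(z)\psi(z)^T$. Then

$$\mathrm{ed}(S_0)\ge\tfrac38\tilde d(T)-1\ge\tfrac14\tilde d(T).$$

Among distributions on $Z$, let $D$ maximize $\log\det(I+S)$, where $S=T\,\mathbb E_D[\psi\psi^T]$. Set $q=\mathrm{ed}(S)\le\tilde d(T)$. The partial derivative with respect to $D(z)$ is $T\|\psi(z)\|^2_{(I+S)^{-1}}$, and its $D$-average is $q$. Optimality therefore gives

$$T\|\psi(z)\|^2_{(I+S)^{-1}}\le q\quad\text{on }Z,\text{ with equality on }\mathrm{supp}D.$$

Consequently,

$$\mathrm{ed}(S_0)\le\mathrm{ed}(S+S_0)\le\mathrm{tr}[(S+S_0)(I+S)^{-1}]\le2q,$$

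so $q\ge\tilde d(T)/8$.

For $z\in\mathrm{supp}D$, define $v_z=(T/q)(I+S)^{-1}\psi(z)$. This vector lies in $\phi(o)^\perp$, so $b_z=\langle v_z,\psi\rangle$. Hence $b_z(o)=0$, $b_z(z)=1$, and

$$\|v_z\|^2+T\,\mathbb E_Db_z^2=\|v_z\|_{I+S}^2=T/q.$$

Finally, $\|\psi(z)\|\le\|\phi(z)-\phi(o)\|\le\Delta$. Thus $q\le\mathrm{tr}S\le T\Delta^2$, which gives $\|v_0\|^2\le T/q$. ∎

## C Proof of Corollary 4.1 and Theorem 4.2

### C.1 Proof of Corollary 4.1

The NTK is rotation invariant and $\mathrm{ed}$ is concave. Averaging over rotations shows that the uniform distribution attains $\tilde d(T)$. Its eigenvalues $\nu_l$ have multiplicities of order $l^{d-2}$.

For the standard depth-$L$ ReLU NTK, $\nu_l=O(l^{-d})$, and $\nu_l\asymp l^{-d}$ for all large $l$ of at least one parity, with constants depending on $d,L$. See Bietti & Mairal (2019) for $L=2$ and Bietti & Bach (2021, Corollary 3) for $L\ge3$.

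In the notation of Nguyen-Tang et al. (2022), the standard kernel is $\tilde H^{(L)}$ and theirs is $(\tilde H^{(L)}+\Sigma^{(L)})/2$. Since $0\preceq\Sigma^{(L)}\preceq\tilde H^{(L)}$, the same estimates hold. For $T\ge1$, we obtain

$$\tilde d(T)\asymp\sum_{l\ge1}l^{d-2}\min\{1,Tl^{-d}\}\asymp T^{(d-1)/d}.$$

Hence $d_*\asymp N^{(d-1)/(2d-1)}$. The first claim follows from (1) and Theorem 4.1. For the second, use $\tilde d(T)\le T$ and take $j=\min\{s+1,\sqrt{N/\ell}\}$ in the definition of $\varepsilon(N/\ell,s)$. ∎

### C.2 Proof of Theorem 4.2

**Upper bound.** Since $\tilde d\le d$, Theorem 4.1(a) gives $7\sqrt{d\log(eK)/N}$.

Alternatively, take $\lambda=1$ and apply Lemma A.1 with $\theta^\circ=\theta$. Then $e=0$ and $\mathbb E\|\theta-\hat\theta\|_\Lambda^2\le1+d\le2d$. With $\eta=\sqrt{N/(s+1)}$ and $\tau=1/\sqrt{Nd}$, Lemma A.2 gives

$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\frac{3d}{\sqrt{N(s+1)}}+4\sqrt{\frac dN}.$$

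The better of the two tunings proves the claim.

**Lower bound.** The uniform distribution on a basis shows that $\tilde d(T)\ge dT/(d+T)$. Hence $d_*\ge d/2$, and Theorem 4.1(b) gives a lower bound of order $\sqrt{d/N}$. Let

$$k=\min\left\{\lfloor\log_2(K-1)\rfloor,\ \Big\lfloor\frac{d-1}{3(s+1)}\Big\rfloor\right\}.$$

It remains to prove a bound of order $\sqrt{dk/N}$ when $k\ge1$.

Form $B=\lfloor(d-1)/k\rfloor$ disjoint blocks of size $k$ among the first $d-1$ coordinates. Then $B\ge3(s+1)$ and $Bk\ge(d-1)/2$. Put $\gamma=\sqrt{Bk/N}$ and draw a uniform sign vector $\sigma\in\{\pm1\}^{Bk}$. Let $\theta$ equal $\gamma\sigma$ on the blocks, $-1/2$ on the last coordinate, and zero elsewhere. Since $\|\gamma\sigma\|=Bk/\sqrt N\le1/4$, Assumption 4.1 holds. The noise is standard Gaussian.

To generate a context, draw a uniform block $i$ and a uniform $y\in\{\pm1\}^k$. Write $\sigma^{(i)}$ for the signs in that block. Offer the $2^k$ vectors

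$$\frac{y-\sigma^{(i)}+v}{3\sqrt k},\qquad v\in\{\pm1\}^k,$$

supported on block $i$ and listed in a fixed order of $v$. Fill the remaining positions with the last basis vector $e_d$. All actions lie in the unit ball.

The action $e_d$ is worse than every other action, so we may assume the learner never picks it. The optimal choice is $v=\sigma^{(i)}$, and each wrong coordinate of $v$ costs $2\gamma/(3\sqrt k)$. The behaviour policy takes the optimal action with probability $1/\kappa$, and $e_d$ otherwise.

Compare two sign vectors that differ only in coordinate $l$ of block $i$. The optimal action is $y/(3\sqrt k)$, whose law does not depend on $\sigma$. The two laws of the thin records therefore have KL divergence

$$\frac NB\cdot\frac12\Big(\frac{2\gamma}{3\sqrt k}\Big)^2=\frac29,$$

and total variation at most $1/3$. The full records can be coupled to agree unless one of them uses block $i$, which has probability at most $s/B\le1/3$. So the two laws of the log are within total variation $2/3$.

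Now consider a test context in block $i$. Under either sign vector, the event $y_l=\sigma_l^{(i)}$ has probability $1/2$. Conditional on this event, the context has the same law under both. Averaged over the two sign vectors, the learner thus gets coordinate $l$ wrong with probability at least

$$\frac12\cdot\frac12\Big(1-\frac23\Big)=\frac1{12}.$$

Summing over $l$ and averaging over $i$ and $\sigma$,

$$\mathcal R(n,s)\ge\frac k{12}\cdot\frac{2\gamma}{3\sqrt k}\ge\frac1{18}\sqrt{\frac{k(d-1)}{2N}}.\qquad∎$$
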